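# The waiting time of regularized learning in random games: From exponential delays to permanent cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

Near a strict Nash equilibrium, regularized learning converges geometrically, or even in finitely many steps. We ask how long it takes to get near one when the game is drawn at random. Suppose first that payoffs are independent Gaussians, that one player has $K$ actions, and that the others have $m$ joint action profiles. If the first player runs exponential weights or Euclidean regularization against the realized actions of the others, then it needs $\exp(\tilde\Omega(\min\{m,K/m\}))$ stages to play an equilibrium action even once. For $K\ge m^3$ it needs $\exp(\Omega(m))$ stages. These bounds hold whatever the other players do, provided that they do not know the first player's payoffs. We then consider square two-player games with Pareto payoffs of infinite variance. There, a strong initial bias toward a typical action makes regularized learning cycle forever, under full, realized or bandit feedback. In both settings, a strict equilibrium exists with probability bounded away from zero, and exhaustive search finds it in polynomial time.

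## 1 Introduction

Players who follow a regularized leader add up the past payoffs of their actions and favor the actions with the highest totals. The last phase of this process is well understood. Under uncertainty, its stable limit points are the strict Nash equilibria of the game [13]. Giannou, Vlatakis-Gkaragkounis and Mertikopoulos [12] showed that these equilibria attract nearby play very quickly: geometrically for exponential weights, and in finite time for Euclidean regularization. Later work extended these rates to faces of the strategy space [6] and accelerated them [17].

All these rates assume that play starts close to its limit. Their value as predictions therefore depends on a further question: *In a typical game, how long must the players wait for the fast phase to begin?*

There are reasons to expect a short wait. In large random games, simple adaptive dynamics usually find a pure equilibrium when there is one [3, 16]. Moreover, in weakly acyclic games without ties, strict equilibria are the only minimal attractors of steep regularized dynamics [1]. The known examples of slow convergence are carefully designed, so they might be exceptions.

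**Our contributions.** We prove that slow convergence is typical in two ensembles of games with independent payoffs.

1. *Exponential delays.* In a Gaussian game where one player has many more actions than its opponents have profiles, a regularized learner in that role delays equilibrium for an exponential time (Theorem 1). In an $m^3\times m$ game, the delay is $e^{\Omega(m)}$. The opponents may know their own payoffs, coordinate, and use any algorithm. In this generality, the exponent is optimal up to a factor of $\log m$.
2. *Permanent cycles.* In a square game with Pareto payoffs of index less than $2$, regularized learning with a strong initial bias toward a typical action never converges (Theorem 2). For larger indices, it avoids all strict equilibria for a stretched exponential time. This result allows every regularizer considered in [12], as well as bandit feedback.

Both results arise because changing a cumulative score substantially requires multiplying the accumulated weight by a constant factor. The difficulty is to turn this into a proof without knowing the trajectory, which may be chaotic. We do not resolve the case of Gaussian games in which all players have equally many actions.

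**Related work.** Geometrically lengthening runs go back to Shapley [20], and Gaunersdorfer and Hofbauer [11] related the resulting cycles to the replicator dynamics. Exponential worst-case bounds are known for fictitious play [7, 18] and for the elimination of dominated strategies by dual averaging [21]. Anagnostides et al. [4] recently proved exponential bounds for regularized learning in potential games, and doubly exponential bounds for fictitious play with many players. Brown et al. [8] constructed games in which learning a Stackelberg strategy against a mean-based agent takes exponential time. Their view of such an agent as a slow source of information is the closest precedent for Theorem 1. All these lower bounds concern specially constructed games.

Communication lower bounds [15] apply to all uncoupled procedures, but they cannot exceed the size of the game's description. For random games, Galla and Farmer [10] predicted complex learning dynamics by methods of statistical physics, and Pangallo et al. [19] linked non-convergence to best-reply cycles numerically. Amiet et al. [3] proved that best-reply dynamics typically get trapped in two-player games, and the birthday argument in Theorem 2 is borrowed from that setting. We know of no earlier average-case lower bound for regularized learning that is superpolynomial in the size of the game.

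## 2 Preliminaries

**Finite games.** Each player $i\in\{1,\dots,N\}$ has a finite action set $\mathcal A_i$ and a payoff function $u_i$ on $\prod_j\mathcal A_j$, extended multilinearly to mixed profiles. We write $v_{i\alpha}(x)=u_i(\alpha;x_{-i})$ and collect these numbers in the payoff field $v(x)$.

**Nash equilibrium.** A pure profile is a Nash equilibrium if no player gains by deviating. It is *strict* if every deviation loses. An *equilibrium action* is an action that occurs in some pure equilibrium.

**Random games.** All payoff entries are independent and identically distributed. They are standard normal in a *Gaussian game*. In a *Pareto game of index* $\rho>0$, they satisfy $\mathbb P(u>z)=z^{-\rho}$ for $z\ge1$.

In either case, all pure equilibria are strict almost surely. With two players and growing action sets, a pure equilibrium exists with probability tending to $1-1/e$ [14]. Throughout, a tilde hides powers of $\log K$, where $K$ is the number of actions of player 1.

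## 3 Regularized learning

We use the "follow the generalized leader" template of [12]:

$$X_{i,n}=Q_i(Y_{i,n}),\qquad Y_{i,n+1}=Y_{i,n}+\gamma_nV_{i,n}.\tag{FTGL}$$

Here $Y_{i,n}$ is a score vector, $V_{i,n}$ is a payoff signal, and $\gamma_n>0$ is a deterministic step-size. We set $\tau_n=\sum_{k<n}\gamma_k$ and assume that $\tau_n\to\infty$.

**3.1. The choice map.** Dropping the player index, $Q(y)$ maximizes $\langle y,x\rangle-h(x)$ over the simplex, where $h(x)=\sum_\alpha\theta(x_\alpha)$. The kernel $\theta$ is continuous on $[0,1]$ and twice differentiable on $(0,1]$, with $\inf\theta''>0$.

The *rate function* of [12] is $\phi(t)=(\theta')^{-1}(t)$ for $\theta'(0^+)<t\le\theta'(1)$, and $\phi(t)=0$ for $t\le\theta'(0^+)$. It is convenient to put

$$\psi(z)=\phi(\theta'(1)-z),\qquad z\ge0.$$

**Example 3.1.** The kernel $x\log x$ gives exponential weights, with $\psi(z)=e^{-z}$.

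**Example 3.2.** The kernel $x^2/2$ gives Euclidean projection, with $\psi(z)=[1-z]_+$. More generally, $\psi$ has bounded support whenever $\theta$ is *non-steep*, that is, $\theta'(0^+)>-\infty$.

**3.2. The feedback model.** We use one model for each theorem.

**Model 1** (Realized actions, with optional optimism). The signal $V_{i,n}$ lists the payoff of each action against the opponents' realized actions. The player draws its action from

$$Q_i\big(Y_{i,n}+c_n(Y_{i,n}-Y_{i,n-1})\big),$$

where $c_n\in[0,1]$ is deterministic and $c_1=0$. The choice $c_n=0$ gives the basic method. For nonincreasing steps, $c_n=\gamma_n/\gamma_{n-1}$ gives its optimistic variant.

**Model 2** (General signals). The steps are bounded and $V_n=v(X_n)+B_n+U_n$. The bias $B_n$ is bounded by a deterministic sequence tending to zero. The noise $U_n$ is a martingale difference with second moment at most $\sigma_n^2$, where

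$$\sum_n\gamma_n^2\sigma_n^2/\tau_{n+1}^2<\infty.$$

These bounds may depend on the game, but not on the initialization.

For $\gamma_n\propto n^{-p}$ with $p\in[0,1]$, Model 2 includes full information and realized-action feedback. It also includes importance-weighted bandit feedback with exploration $\varepsilon_n\propto n^{-r}$, $r\in(0,1/2)$, for which $B_n=O(\varepsilon_n)$ and $\sigma_n=O(1/\varepsilon_n)$. When $p>0$, it includes optimistic and extra-gradient methods with bounded signals [12].

## 4 Analysis & Results

**4.1. Statement and discussion of the main results.** Let $K=|\mathcal A_1|\ge2$ and $m=\prod_{i\ne1}|\mathcal A_i|\ge2$. We call the opponents of player 1 *uninformed* if they choose their joint action by a randomized rule that depends only on their own payoff functions and on the past actions of all players. Let $T_{\rm eq}$ be the first stage at which player 1 plays an equilibrium action, with $T_{\rm eq}=\infty$ if there is no such stage.

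**Theorem 1.** *In a Gaussian game, let player 1 follow Model 1 from $Y_{1,1}=0$ against arbitrary uninformed opponents. Fix an entropic or non-steep kernel, and step-sizes that are $\Omega(n^{-1/2})$ and grow at most polynomially. Then*

$$\mathbb P(T_{\rm eq}\le T)\to0$$

*along any sequence of game sizes and horizons $T\ge2$ such that either*

1. *$\log T=o\big(\min\{m,K/m\}/\log^4K\big)$, or*
2. *$K\ge m^3$ and $\log T=o(m)$.*

The probability is over both the game and the play. If player 1 gives probability at least $1/2$ to an equilibrium action, it plays that action with at least that probability. Hence, with probability tending to one, its mixed strategy does not approach any strict equilibrium by stage $T$. Both conclusions survive conditioning on the existence of a strict equilibrium, whenever that event has probability bounded away from zero.

**Corollary 1.** *Suppose that $N-1$ players have two actions each and that player 1 has $8^{N-1}$ actions. As $N\to\infty$, a strict equilibrium exists with probability tending to $1-1/e$. Under the assumptions of Theorem 1, the probability of reaching one within $\exp(o(2^N))$ stages tends to zero.*

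*Proof.* Here $K=m^3$, so the best replies of player 1 to the $m$ profiles are distinct with probability tending to one. Given these distinct replies, the number of equilibria is binomial with parameters $m$ and $1/m$. The last claim is Theorem 1. ∎

*Remark* 4.1. The exponent in case 2 is nearly sharp. Take $K=m^3$, a constant step $\gamma$, and no optimism. Let the opponents play their $j$-th profile for $K^{6j}$ consecutive stages, for $j=1,\dots,m$. With probability $1-o(1)$, the payoffs of player 1 are bounded by $4\sqrt{\log K}$ in absolute value, and any two payoffs against the same profile differ by at least $K^{-4}$. At the end of each block, the best reply then leads by at least $\gamma K^2/2$. Thus, with probability $1-o(1)$, every equilibrium action is played within $\exp(O(m\log m))$ stages.

*Remark* 4.2. The delay comes from the learner's memory. If player 1 best-replied to the previous stage alone, the opponents could elicit all its best replies in $m+1$ stages. Proposition C.1 gives a finite-size bound for arbitrary kernels and step-sizes.

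We next turn to square games. Fix an action $a_0$ of player 1. Let $y^0$ be the score profile that assigns $1$ to $a_0$ and $0$ to every other action of either player.

Say that a game *diverts $a_0$ up to time $t^*$* if there is an $\eta>0$ with the following property. For every instance of Model 2, every $\delta>0$, all sufficiently large $R$, and every initialization with $\|Y_1-Ry^0\|_\infty\le\eta R$, we have

$$\mathbb P\big(\|X_n-x^*\|_1\ge1\text{ for all pure equilibria }x^*\text{ and all }n\text{ with }\tau_n\le Rt^*\big)\ge1-\delta.$$

The initializations in [12] strongly favor an equilibrium. Those used here strongly favor an action chosen without looking at the game.

**Theorem 2.** *Consider a $K\times K$ Pareto game of fixed index $\rho$.*

1. *If $\rho<2$, then with probability $1-\tilde O(K^{1/2-\min\{1,1/\rho\}})$ the game diverts $a_0$ up to time $t^*=\infty$. The event of probability $1-\delta$ can be chosen so that $X_n$ has no limit on it.*
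2. *If $\rho\ge2$, then with probability $1-o(1)$ the game diverts $a_0$ up to time $\exp(K^{1/\rho}/\log^CK)$, where $C$ depends only on $\rho$.*

By Markov's inequality, a typical game therefore diverts all but a vanishing fraction of its actions. Pareto games have the same distribution of ordinal preferences as Gaussian games. In particular, better-reply dynamics still find their pure equilibria with high probability [3].

**4.2. Sketch of proof and main techniques.** Steps 1–3 concern Theorem 1, and Step 4 concerns Theorem 2.

**Step 1.** The scores of player 1 are linear functions of a vector $\mu_n\in\mathbb R_+^m$ that counts the opponents' past play. This vector only increases. Its direction therefore changes slowly relative to $\log\|\mu_n\|$, and only $O(\log T)$ profiles can ever carry a fixed fraction of its norm.

**Step 2.** When $K\gg m$, some actions have very high scores in every direction of $\mathbb R^m$. This holds uniformly, so no behavior of the opponents can lower the score that a new action must reach.

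**Step 3.** Until an action is played, the process can be compared with one in which that action is deleted. The deleted action's payoffs are independent of this second process. It follows that the best reply to a profile is rarely played unless that profile carries a large weight. Few profiles do, and each supports an equilibrium with probability $1/m$.

**Step 4.** With Pareto payoffs, an action that does well against one recent opposing action typically earns almost nothing, in relative terms, against the others. The leaders therefore follow the best-reply map. This map enters a cycle after about $\sqrt K$ steps, and for $\rho<2$ it does so before any exceptional payoff is encountered.

## 5 Concluding remarks

In the ensembles studied here, the local rates of [12] describe a phase that begins after an exponential or stretched exponential delay, or never begins. Finite-time local convergence does not remove the delay, and neither does optimism.

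The main open case is the square Gaussian game, where Step 2 gives no useful barrier. We also leave open whether Theorem 1 holds when player 1 has bandit feedback, and whether Theorem 2 holds from the uniform initialization.

## References

[1] O. Abbadi, R. Laraki, and P. Mertikopoulos. What preferences can—and cannot—predict in multi-agent online learning. arXiv:2608.13810, 2026.

[2] R. J. Adler and J. E. Taylor. *Random Fields and Geometry*. Springer, 2007.

[3] B. Amiet, A. Collevecchio, and K. Hamza. When "better" is better than "best". *Operations Research Letters*, 2021.

[4] I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248, 2026.

[5] M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Applied Mathematics*, 1993.

[6] V. Boone and P. Mertikopoulos. The equivalence of dynamic and strategic stability under regularized learning in games. *NeurIPS*, 2023.

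[7] F. Brandt, F. Fischer, and P. Harrenstein. On the rate of convergence of fictitious play. *Theory of Computing Systems*, 2013.

[8] W. Brown, J. Schneider, and K. Vodrahalli. Is learning in games good for the learners? *NeurIPS*, 2023.

[9] Y. S. Chow. A martingale inequality and the law of large numbers. *Proceedings of the AMS*, 1960.

[10] T. Galla and J. D. Farmer. Complex dynamics in learning complicated games. *PNAS*, 2013.

[11] A. Gaunersdorfer and J. Hofbauer. Fictitious play, Shapley polygons, and the replicator equation. *Games and Economic Behavior*, 1995.

[12] A. Giannou, E. V. Vlatakis-Gkaragkounis, and P. Mertikopoulos. The convergence rate of regularized learning in games: From bandits and uncertainty to optimism and beyond. *NeurIPS*, 2021.

[13] A. Giannou, E. V. Vlatakis-Gkaragkounis, and P. Mertikopoulos. Survival of the strictest: Stable and unstable equilibria under regularized learning with partial information. *COLT*, 2021.

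[14] K. Goldberg, A. J. Goldman, and M. Newman. The probability of an equilibrium point. *Journal of Research of the National Bureau of Standards*, 1968.

[15] S. Hart and Y. Mansour. How long to equilibrium? The communication complexity of uncoupled equilibrium procedures. *Games and Economic Behavior*, 2010.

[16] T. Johnston, M. Savery, A. Scott, and B. Tarbush. Game connectivity and adaptive dynamics in many-action games. arXiv:2601.05965, 2026.

[17] K. Lotidis, A. Giannou, P. Mertikopoulos, and N. Bambos. Accelerated regularized learning in finite N-person games. *NeurIPS*, 2024.

[18] I. Panageas, N. Patris, S. Skoulakis, and V. Cevher. Exponential lower bounds for fictitious play in potential games. *NeurIPS*, 2023.

[19] M. Pangallo, T. Heinrich, and J. D. Farmer. Best reply structure and equilibrium convergence in generic games. *Science Advances*, 2019.

[20] L. S. Shapley. Some topics in two-person games. In *Advances in Game Theory*, 1964.

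[21] J. Wu, H. Xu, and F. Yao. Multi-agent learning for iterative dominance elimination: Formal barriers and new algorithms. *COLT*, 2022.

## A Probabilistic tools

**Theorem A.1** (Relative Vapnik–Chervonenkis inequality [5]). *Let $P_K$ be the empirical law of $K$ independent samples from a law $P$ on $\mathbb R^m$, and let $\epsilon>0$. With probability at least $1-4(2K+1)^{m+1}e^{-K\epsilon^2/4}$, every closed half-space $H$ satisfies $P_K(H)\ge P(H)-\epsilon\sqrt{P(H)}$.*

**Theorem A.2.** *Let $(\xi_n)_{s\le n\le s'}$ be a centered Gaussian process with $\xi_s=0$. Suppose that $\mathbb E(\xi_n-\xi_k)^2\le v_n-v_k$ for $k\le n$, where $v_{s'}-v_s\le\sigma^2$. Then, for $z\ge0$,*

$$\mathbb P\big(\max_n|\xi_n|>\sigma(1+z)\big)\le2e^{-z^2/2}.$$

Indeed, Sudakov–Fernique comparison with Brownian motion gives $\mathbb E\max_n\xi_n\le\sigma$, and the Borell–TIS inequality gives the tail bound [2].

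**Theorem A.3** (Hájek–Rényi–Chow inequality [9]). *For real martingale differences $D_k$ and a positive nondecreasing sequence $(z_k)$,*

$$\mathbb P\Big(\Big|\sum_{k\le n}D_k\Big|\ge z_n\text{ for some }n\Big)\le\sum_k\frac{\mathbb ED_k^2}{z_k^2}.$$

## B Properties of the choice map

**Lemma B.1.** *The choice map has the following properties.*

1. *If $y_{\alpha'}\ge y_\alpha$, then $Q_{\alpha'}(y)\ge Q_\alpha(y)$.*
2. *$Q_\alpha(y)\le\psi(\max y-y_\alpha)$.*
3. *Deleting an action does not decrease the probability of any other action.*
4. *$\sum_\alpha Q_\alpha(y)(\max y-y_\alpha)\le\max h-\min h$.*

*Proof.* The optimality conditions give $Q_\alpha(y)=\phi(y_\alpha-\lambda)$ for a multiplier $\lambda$ with $\max y-\lambda\le\theta'(1)$. Since $\phi$ is nondecreasing, the first two claims follow.

Let $\lambda'$ be the multiplier after a deletion. If $\lambda'\le\lambda$, the remaining probabilities weakly increase. If $\lambda'>\lambda$, they weakly decrease and yet sum to one, so they are unchanged. This proves the third claim. For the last claim, compare the objective at $Q(y)$ with its value at a pure action of maximal score. ∎

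## C Proof of Theorem 1

In this appendix, $\|\cdot\|$ is the Euclidean norm. Put

$$L=\log K,\qquad \ell=\log\frac{2\tau_T}{\gamma_1},\qquad \omega=\sum_{n\ge1}\min\Big\{\frac LK,\ \psi\Big(\frac{\tau_n}{\sqrt{mL}}\Big)\Big\}.$$

**Proposition C.1.** *In a Gaussian game, let player 1 follow Model 1 from zero scores against uninformed opponents, with any kernel and any step-sizes. For $T\ge2$ and $w\in(0,1]$, define*

$$\Lambda_0=K^{16w}\Big(\frac{\ell mL^3}{K}+\omega\Big),\qquad \Lambda=\frac{\ell}{w^2m}+\Lambda_0.$$

*Then $\mathbb P(T_{\rm eq}\le T)\le C\sqrt\Lambda$ for an absolute constant $C$.*

Until the proposition is proved, all constants are absolute. We may assume that $\Lambda\le1$, that $K$ is large, and that

$$p_0:=100mL/K\le1/4,$$

since otherwise $\Lambda$ is bounded below.

Let $G$ be the standard normal upper tail, and define $\lambda$ by $G(\lambda)=p_0$. Then $0\le\lambda\le\sqrt{2L}$. The inequality $-G'(z)/G(z)\le1+[z]_+$ gives

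$$G(z-s)\le e^{2s\sqrt L}G(z)\qquad\text{for }z\le\lambda,\ s\ge0.\tag{C.1}$$

For each action $\alpha$ of player 1, let $g_\alpha=(u_1(\alpha;\beta))_\beta\in\mathbb R^m$. These are independent standard Gaussian vectors. Let $\beta_n$ be the opponents' profile at stage $n$, and set

$$\mu_n=\sum_{k<n}\gamma_ke_{\beta_k},\qquad \nu_n=\mu_n+c_n(\mu_n-\mu_{n-1}).$$

At stage $n$, player 1 applies its choice map to the scores $\langle g_\alpha,\nu_n\rangle$. Write $X_{\alpha,n}$ for the resulting probabilities. We have $\mu_n\le\nu_n\le2\mu_n$ coordinatewise, and $\tau_n/\sqrt m\le\|\mu_n\|\le\tau_n$.

Call a profile $\beta$ *heavy* at stage $n\ge2$ if $\nu_{n,\beta}\ge w\|\nu_n\|$. Let $\mathcal H_\beta$ be the event that $\beta$ is heavy at some stage up to $T$.

**Lemma C.2.** *Fix any sequence $\beta_1,\beta_2,\dots$.*

1. *At most $C\ell/w^2$ profiles are heavy at some stage up to $T$.*
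2. *For a standard Gaussian vector $g$ and every real $z$,*

$$\mathbb P\Big(\max_{2\le n\le T}\frac{\langle g,\nu_n\rangle}{\|\nu_n\|}\ge z+L^{-1/2}\Big)\le C\ell L^2\big(G(z)+K^{-2}\big).$$

*Proof.* For $2\le n\le T$, the norms $\|\mu_n\|$ lie in $O(\ell)$ dyadic ranges $[s,2s)$. A profile that is heavy during one such range has $\mu_{n,\beta}\ge ws/2$ at the last stage of that range. There are at most $16/w^2$ such profiles. This proves the first claim.

The second claim is trivial for $z<0$, so let $z\ge0$. Put $\delta=1/(100L^2)$. Group the stages into epochs according to the interval $\gamma_1^2[(1+\delta)^j,(1+\delta)^{j+1})$ that contains $\|\mu_n\|^2$. There are $O(\ell L^2)$ epochs.

Because $\mu_k$ and $\mu_n-\mu_k$ are nonnegative for $k\le n$,

$$\|\mu_n-\mu_k\|^2\le\|\mu_n\|^2-\|\mu_k\|^2.$$

Consider an epoch that begins at stage $s$, and let $D$ be the maximum of $|\langle g,\mu_n-\mu_s\rangle|$ over that epoch. Apply Theorem A.2 with $\sigma^2=\delta\|\mu_s\|^2$. Except with probability $2K^{-2}$, it gives

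$$D\le3\sigma\sqrt L=0.3\,\|\mu_s\|/\sqrt L.$$

Except with an additional probability $2G(z)$, we also have $\langle g,\mu_s\rangle<z\|\mu_s\|$ and $\langle g,\nu_s\rangle<z\|\nu_s\|$. For every later stage $n$ in the epoch, it follows that

$$\langle g,\nu_n\rangle\le\langle g,\mu_s\rangle+3D<(z+L^{-1/2})\|\mu_s\|\le(z+L^{-1/2})\|\nu_n\|.$$

A union bound over the epochs finishes the proof. ∎

**Lemma C.3.** *With probability $1-O(K^{-8})$, the payoffs of player 1 have the following property. For every history, every $n\ge2$ and every $\alpha$ with*

$$z_n:=\langle g_\alpha,\nu_n\rangle/\|\nu_n\|\le\lambda-L^{-1/2},$$

*we have*

$$X_{\alpha,n}\le\min\Big\{\frac{2}{KG(z_n)},\ \psi\Big(\frac{\tau_n}{\sqrt{mL}}\Big)\Big\}.\tag{C.2}$$

*The same holds, with $3$ in place of $2$, for a fixed $\alpha$ and any prescribed value of $g_\alpha$.*

*Proof.* Apply Theorem A.1 with $\epsilon=\sqrt{p_0}/2$. Except with probability $4K^{-4m}$, every half-space of Gaussian measure $p\ge p_0$ contains at least $Kp/2$ of the payoff vectors.

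At least $KG(z_n)/2$ actions therefore score as highly as $\alpha$. Lemma B.1(1) gives the first bound. Some action has score at least $\lambda\|\nu_n\|$, so $\alpha$ trails the leader by at least $\|\nu_n\|/\sqrt L\ge\tau_n/\sqrt{mL}$. Lemma B.1(2) gives the second bound.

For the final statement, discard $g_\alpha$. Each of these half-spaces still contains at least $Kp/2-1\ge Kp/3$ vectors, and this weaker property does not involve $g_\alpha$. ∎

Let $\mathcal P_\alpha$ be the event that $\alpha$ is played by stage $T$.

**Lemma C.4.** *Condition on the opponents' payoffs. For all $\alpha$, $\beta$ and $x\le4\sqrt L$,*

$$\mathbb P(\mathcal P_\alpha)\le C\Lambda_0,\qquad \mathbb P(\mathcal P_\alpha\mid g_{\alpha\beta}=x)\le\mathbb P(\mathcal H_\beta)+C\Lambda_0.$$

*Proof.* Let $\mathbb P^\alpha$ be the law of the process in which $\alpha$ is deleted from the choice map of player 1, with the opponents' rule unchanged. Under this law, play is independent of $g_\alpha$. We keep the notation $X_{\alpha,n}$ for the probability that the original choice map would assign to $\alpha$.

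For fixed payoffs, Lemma B.1(3) shows that every finite history avoiding $\alpha$ is at least as likely under $\mathbb P^\alpha$ as under $\mathbb P$. This has two consequences. First, taking complements,

$$\mathbb P^\alpha(\mathcal H_\beta)\le\mathbb P(\mathcal H_\beta)+\mathbb P(\mathcal P_\alpha).\tag{C.3}$$

Second, let $S$ be a random stage such that $\{S\le n\}$ is determined before the actions of stage $n$ are drawn. Splitting according to whether the first play of $\alpha$ precedes $S$ gives, still for fixed payoffs,

$$\mathbb P(\mathcal P_\alpha)\le\mathbb P^\alpha(S\le T)+\sum_{n\le T}\mathbb E^\alpha\big[X_{\alpha,n}\mathbf 1\{n<S\}\big].\tag{C.4}$$

Now condition on $g_{\alpha\beta}=x$. We can write $g_\alpha=g+(x-g_\beta)e_\beta$, where $g$ is a standard Gaussian vector drawn along with the payoffs. Put

$$\zeta_n=\langle g,\nu_n\rangle/\|\nu_n\|,\qquad \xi=8w\sqrt L.$$

Let $S$ be the first stage $n\ge2$ at which $\beta$ is heavy or $\zeta_n+\xi>\lambda-L^{-1/2}$.

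Discard the payoff realizations for which $g_\beta<-4\sqrt L$ or the final statement of Lemma C.3 fails. This costs $O(K^{-8})$. On the remaining realizations, $z_n\le\zeta_n+\xi$ for $2\le n<S$.

Under $\mathbb P^\alpha$, the vector $g$ is independent of play. Lemma C.2(2) and (C.1) give

$$\mathbb P^\alpha(S\le T)\le\mathbb P^\alpha(\mathcal H_\beta)+C\ell L^2\big(G(\lambda-\xi-2L^{-1/2})+K^{-2}\big)\le\mathbb P^\alpha(\mathcal H_\beta)+C\Lambda_0.$$

For $2\le n<S$, we also have

$$G(z_n)\ge G(\zeta_n+\xi)\ge K^{-16w}G(\zeta_n),\qquad G(\zeta_n)\ge p_0.$$

The variable $G(\zeta_n)$ is uniform on $[0,1]$ under $\mathbb P^\alpha$. By Lemma C.3, the $n$-th summand of (C.4), averaged over the remaining payoffs, is thus at most

$$\min\Big\{\frac{3K^{16w}}{K}\int_{p_0}^1\frac{du}{u},\ \psi\Big(\frac{\tau_n}{\sqrt{mL}}\Big)\Big\}.$$

The summand for $n=1$ is $1/K$. The sum is therefore at most $3K^{16w}\omega$, and

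$$\mathbb P(\mathcal P_\alpha\mid g_{\alpha\beta}=x)\le\mathbb P^\alpha(\mathcal H_\beta)+C\Lambda_0.$$

Without the conditioning on $g_{\alpha\beta}$, the same argument applies with $g=g_\alpha$, with $\xi=0$, and with no reference to heavy profiles. It gives $\mathbb P(\mathcal P_\alpha)\le C\Lambda_0$. Combining these bounds with (C.3) completes the proof. ∎

*Proof of Proposition C.1.* Let $\mathcal E$ be the set of profiles $(\alpha,\beta)$ at which no opponent of player 1 gains by deviating. This set depends only on the opponents' payoffs. Each profile belongs to it with probability $1/m$, independently across $\alpha$. Hence $\mathbb E|\mathcal E|=K$.

By Chernoff's inequality, except with probability $me^{-K/(3m)}=O(K^{-8})$, each $\beta$ occurs in at most $2K/m$ elements of $\mathcal E$.

Set $\kappa=\Lambda^{-1/2}\in[1,\sqrt K]$, and define $z_0$ by $G(z_0)=\kappa/K$. The expected number of equilibria with $g_{\alpha\beta}<z_0$ is $(1-\kappa/K)^K\le e^{-\kappa}$. The expected number with $g_{\alpha\beta}>4\sqrt L$ is at most $K^{-7}$.

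Every other equilibrium belongs to $\mathcal E$ and has $g_{\alpha\beta}\in[z_0,4\sqrt L]$. Fix opponents' payoffs that satisfy the Chernoff bound above. By Lemmas C.4 and C.2(1), the probability that player 1 plays the action of such an equilibrium by stage $T$ is at most

$$\frac\kappa K\sum_{(\alpha,\beta)\in\mathcal E}\big(\mathbb P(\mathcal H_\beta)+C\Lambda_0\big)\le C\kappa\Big(\frac{\ell}{w^2m}+\frac{|\mathcal E|}{K}\Lambda_0\Big).$$

Averaging gives $\mathbb P(T_{\rm eq}\le T)\le e^{-\kappa}+O(K^{-7})+C\kappa\Lambda=O(\sqrt\Lambda)$. ∎

*Proof of Theorem 1.* Constants may now depend on the kernel and the step-sizes. We have $\psi(z)\le Ce^{-z}$, $\ell=O(\log T)$, and $\tau_n\ge c\sqrt n$ for $n\ge2$. In both cases of the theorem, $m\le K$ eventually.

Split the sum defining $\omega$ at $n=C'mL^3$. For large $C'$, the tail contributes $O(1/K)$. Hence $\omega=O(mL^4/K)$.

In case 1, take $w=1/L$. Then

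$$\Lambda=O\big((1/m+m/K)L^4\log T\big)=o(1).$$

In case 2, take $w=1/100$. Since $K\ge m^3$, we have $K^{16w}mL^4/K=O(1/m)$, so $\Lambda=O(m^{-1}\log T)=o(1)$. ∎

## D Proof of Theorem 2

We first identify a property of the best-reply path that holds with high probability. We then show that learning follows every path with this property.

**D.1. The best-reply path.** Regard the two action sets as disjoint. For an action $a$ and an opposing action $b$, let $u(b\mid a)$ be the payoff of $b$ against $a$. Let $f(a)$ be the best reply to $a$, and put

$$r(b\mid a)=\frac{u(b\mid a)}{u(f(a)\mid a)},\qquad a_{j+1}=f(a_j),\qquad M_j=u(a_{j+1}\mid a_j).$$

To represent the initial scores, set $r(b\mid a_{-1})=\mathbf 1\{b=a_0\}$. Let $W=\lceil\log^2K\rceil$. For $j\ge1$, define

$$q_j=\Big(1+\frac{M_{j-1}}{5M_{j+1}}\Big)^{-1},\qquad I_j=\{k\equiv j\ (\mathrm{mod}\ 2):\ \max\{-1,j-2W\}\le k\le j\}.$$

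Let $\Delta_j$ be the smallest of the following numbers:

- $1/4$;
- $1-r(b\mid a_k)$, for $k\in I_j$ and $b\ne a_{k+1}$;
- $1-q_{j-2}$, if $j\ge3$.

Call the index $j$ *good* if both conditions below hold.

**(G1)** There are no action $b$ and distinct $k,k'\in I_j$ with

$$r(b\mid a_k)\ge\frac1{4(W+1)}\qquad\text{and}\qquad r(b\mid a_{k'})\ge\frac{\Delta_j}{4(W+1)}.$$

**(G2)** If $j>2W$, then $\prod_{i=1}^Wq_{j-2i}\le\Delta_j/4$.

Condition (G1) implies $a_{j+1}\ne a_{j-1}$. In particular, if $j$ is good, then $a_{j-1}$ is not an equilibrium action.

**Lemma D.1.** *Let $\rho'=\min\{1,1/\rho\}$. The probability that some index up to $J$ is not good is $\tilde O(K^{-1/2}+JK^{-\rho'})$. The probability that any index is not good is $\tilde O(K^{1/2-\rho'})$.*

*Proof.* The vectors $u(\cdot\mid a)$ are independent. Each consists of its order statistics and an independent uniform ranking. In particular, $f$ is a uniform random map between the two action sets.

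Let $Z$ be the number of distinct actions on the path. The birthday estimate gives $\mathbb EZ=O(\sqrt K)$. Each new action closes a cycle of length at most $2W+2$ with probability at most $(W+1)/K$. Thus such a cycle occurs with probability $\tilde O(K^{-1/2})$.

Condition on a map $f$ for which the cycle is longer. Any $2W+3$ consecutive actions on the path are then distinct. By periodicity, it suffices to check the indices $j\le Z+2W$.

The variables $u^{-\rho}$ are uniform on $[0,1]$. We use three consequences.

1. The ratio of the second-largest payoff to the largest, raised to the power $\rho$, is uniform.
2. Two independent maxima satisfy $\mathbb P(M/M'\le z)\le Kz^\rho\,\mathbb E[M^{-\rho}]\le z^\rho$.
3. Except with probability $O(1/K)$, simultaneously for all $a$ and $z\in(0,1]$,

$$|\{b:r(b\mid a)\ge z\}|\le Cz^{-\rho}\log K.\tag{D.1}$$

For the third, each minimum of $K$ uniforms is at most $3\log K/K$ except with probability $K^{-3}$. Chernoff's inequality and a dyadic union bound show that, for all $s\ge3\log K/K$, at most $CKs$ of the uniforms lie below $s$, again except with probability $O(K^{-3})$.

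The first two facts imply

$$\mathbb P(\Delta_j\le z)\le CWz^{\min\{1,\rho\}}.\tag{D.2}$$

For (G2), note that $q_k\le5/6$ whenever $M_{k-1}\ge M_{k+1}$. Using every other factor gives at least $W/2$ independent events of probability $1/2$. The product in (G2) is therefore at most $e^{-cW}$, except with probability $e^{-cW}$. By (D.2), condition (G2) fails with probability smaller than any fixed power of $1/K$.

For (G1), condition also on order statistics satisfying (D.1). Fix distinct $k,k'\in I_j$ and one rank in each of the two rankings. If both ranks are first, they belong to different actions. Otherwise, they belong to the same action with probability at most $1/(K-1)$. For the index $-1$, only the first rank is relevant. Hence (G1) fails with conditional probability at most

$$\min\{1,\ \Delta_j^{-\rho}K^{-1}\log^CK\}.$$

By (D.2), the expectation of this quantity is at most

$$\int_0^1\min\Big\{1,\ CW\Big(\frac{\log^CK}{Kz}\Big)^{\rho'}\Big\}\,dz=\tilde O(K^{-\rho'}).$$

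Sum over the first $J$ indices, or over the first $Z+2W$ indices, and average over $f$. ∎

**D.2. Removing the noise.** Fix the game, and suppose that the indices under consideration are good. From now on, constants may depend on the game. They do not depend on the index $j$ or on the small parameter $\epsilon>0$, which we choose last. The numbers $\Delta_j$ are bounded away from zero because the path is eventually periodic.

Set $\eta=\epsilon^2/5$ and

$$E_n=Y_n-Y_1-\sum_{k<n}\gamma_kv(X_k).$$

Apply Theorem A.3 to each coordinate of the noise, and use the vanishing bound on the bias. For every $\delta>0$, this gives a constant $C_\delta$, independent of the initialization, such that

$$\mathbb P\big(\|E_n\|_\infty\le C_\delta+\eta\tau_n\text{ for all }n\big)\ge1-\delta.$$

We work on this event. Define $x(t)=X_n$ for $Rt\in[\tau_n,\tau_{n+1})$, and let

$$y(t)=y^0+\int_0^tv(x(s))\,ds.$$

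For large $R$, we have $\|Y_n/R-y(t)\|_\infty\le2\eta(1+t)$ on these intervals. Lemma B.1(4) then gives, for each player,

$$\sum_bx_b(t)\big(\max_{b'}y_{b'}(t)-y_b(t)\big)\le\epsilon^2(1+t).$$

From now on, scores and leaders refer to $y(t)$. The last inequality has the following consequence.

**(F)** An action that leads all its rivals by at least $\epsilon(1+t)$ has probability at least $1-\epsilon$.

Since all payoffs are at least $1$, scores are increasing and lie between $t$ and $C(1+t)$.

**D.3. Following the path.** Put $t_0=t_1=0$. For $j\ge1$, let $t_{j+1}$ be the first time after $t_j$ at which $a_{j+1}$ catches $a_{j-1}$. Write

$$d_j=t_{j+1}-t_j,\qquad H_j=y_{a_{j-1}}(t_j).$$

We will prove the following statement by induction.

**(P$_j$)** At time $t_j$, the action $a_j$ is a leader for its owner. The other player's scores satisfy $y_{a_{j+1}}\le H_j/2$ and

$$y_b/H_j+r(b\mid a_j)\le1-\Delta_j/4\qquad\text{for all }b\notin\{a_{j-1},a_{j+1}\}.$$

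Statement (P$_1$) holds by the definitions of $y^0$ and $\Delta_1$.

We will also use $H_j\asymp1+t_j$. For $j=1$ this is immediate. For $j\ge2$ it follows from $H_j\ge t_j\ge t_2$ and the lower bound on $d_1$ in the next lemma.

**Lemma D.2.** *Suppose that (P$_j$) holds and $\epsilon$ is small. Then $d_j=O(H_j)$ and*

$$d_j\ge\Big(\frac12-O(\epsilon)\Big)\frac{H_j}{M_j},\qquad \int_{t_j}^{t_{j+1}}(2-x_{a_{j-1}}-x_{a_j})\,dt=O(\epsilon H_j).\tag{D.3}$$

*Throughout this interval, at least one of $a_{j-1},a_j$ has probability at least $1-\epsilon$, and at some time both do. At time $t_{j+1}$, both $a_j$ and $a_{j+1}$ are leaders.*

*Proof.* Let $t'$ be the first time after $t_j$ at which the lead of $a_{j-1}$ over some rival falls to $\epsilon(1+t)$. Until then, (F) applies to $a_{j-1}$. Its unique best reply $a_j$ therefore gains on every rival at a rate bounded away from zero. After a time $O(\epsilon H_j)$, property (F) applies to $a_j$ as well.

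From that moment, $a_{j+1}$ gains on $a_{j-1}$ at a rate bounded away from zero. Hence $t'-t_j=O(H_j)$. With $s=(t-t_j)M_j/H_j$, every action $b$ of the owner of $a_{j-1}$ satisfies

$$y_b(t)=y_b(t_j)+sH_j\,r(b\mid a_j)+O(\epsilon H_j)\qquad\text{for }t_j\le t\le t'.$$

By (P$_j$), the actions outside $\{a_{j-1},a_{j+1}\}$ have scores at most

$$(1-\Delta_j/4)\max\{1,s\}H_j+O(\epsilon H_j).$$

The larger of the scores of $a_{j-1}$ and $a_{j+1}$ is at least $\max\{1,s\}H_j-O(\epsilon H_j)$. Thus all other actions remain behind by a fixed multiple of $H_j$, and the rival at time $t'$ is $a_{j+1}$. Its score started at most at $H_j/2$, which gives the lower bound on $d_j$.

At time $t'$, the lead of $a_j$ is a fixed multiple of $H_j$. Scores are Lipschitz, so (F) continues to apply to $a_j$ for a further time of order $H_j$. The remaining gap between $a_{j+1}$ and $a_{j-1}$ closes within time $O(\epsilon H_j)$. All the claims follow. ∎

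**Lemma D.3.** *Let $j\ge2$ be good, and suppose that (P$_k$) holds for $1\le k<j$. If $\epsilon$ is small enough, independently of $j$, then (P$_j$) holds.*

*Proof.* Lemma D.2 shows that $a_j$ is a leader at time $t_j$. For $1\le k\le j-2$, it also gives

$$H_{k+1}\ge(1-O(\epsilon))d_kM_{k-1},\qquad H_{k+2}\ge H_k+(1-O(\epsilon))d_{k+1}M_k.$$

Insert the lower bounds on $d_k$ and $d_{k+1}$ from (D.3). For small $\epsilon$, we obtain

$$H_{k+2}\ge H_k\Big(1+\frac{M_{k-1}}{5M_{k+1}}\Big)=\frac{H_k}{q_k}.\tag{D.4}$$

Let $b$ be an action of the owner of $a_{j-1}$, and take $k\in I_j$ with $0\le k\le j-2$. By (D.3), the score of $b$ increases during $[t_k,t_{k+2}]$ by

$$(t_{k+2}-t_k)M_k\,r(b\mid a_k)+O(\epsilon H_j).$$

Taking $b=a_{k+1}$ shows that $(t_{k+2}-t_k)M_k\le H_{k+2}+O(\epsilon H_j)$. The initial score of player 1 has the same form, with $k=-1$ and coefficient $H_1=1$.

If $j>2W$, the score accumulated by time $t_{j-2W}$ is at most $H_{j-2W}$. By (D.4) and (G2), this is at most $\Delta_jH_j/4$. Summing the contributions and using (D.4) gives

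$$\frac{y_b(t_j)}{H_j}\le r(b\mid a_{j-2})+q_{j-2}\sum_{k\in I_j,\ k\le j-4}r(b\mid a_k)+\frac{\Delta_j}4+O(\epsilon),\tag{D.5}$$

where the middle term is absent for $j=2$.

For $b=a_{j+1}$, we have $r(b\mid a_j)=1$. Condition (G1) makes its other ratios sum to at most $\Delta_j/4$. The right side of (D.5) is then at most $\Delta_j/2+O(\epsilon)\le1/2$.

Now let $b\notin\{a_{j-1},a_{j+1}\}$, and add $r(b\mid a_j)$ to both sides of (D.5). If all the ratios of $b$ over $I_j$ are below $1/(4(W+1))$, they contribute at most $1/4$. Otherwise, (G1) shows that all but one of them contribute at most $\Delta_j/4$ together.

The exceptional ratio contributes at most $1-\Delta_j$. Indeed, either $b$ is not the best reply at that index, or the index is at most $j-4$ and the ratio is multiplied by $q_{j-2}\le1-\Delta_j$. In every case,

$$y_b(t_j)/H_j+r(b\mid a_j)\le1-\Delta_j/2+O(\epsilon)\le1-\Delta_j/4.\qquad∎$$

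*Proof of Theorem 2.* Suppose that $\rho<2$. By Lemma D.1, all indices are good with the stated probability. No action on the path is then an equilibrium action. Lemmas D.2 and D.3 apply for every $j$, and $t_j\to\infty$ by (D.3).

At every time, some player assigns probability at least $1-\epsilon$ to an action on the path. Taking $\epsilon<1/4$ gives $\|X_n-x^*\|_1\ge1$ for every pure equilibrium $x^*$ and every $n$. Moreover, in the $j$-th interval there is a time when both $a_{j-1}$ and $a_j$ have probability at least $1-\epsilon$. Since $a_{j+1}\ne a_{j-1}$, the sequence $X_n$ has no limit.

Suppose now that $\rho\ge2$. Choose an odd integer $J$ of order $K^{1/\rho}/\log^{C'}K$, with $C'$ large. By Lemma D.1, the first $J+1$ indices are good with probability $1-o(1)$. The same argument keeps play away from all pure equilibria up to time $t_J$.

By (D.4), (G2) and $\Delta_j\le1/4$,

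$$H_J\ge16^{\lfloor(J-1)/(2W)\rfloor}.$$

With probability $1-o(1)$, all payoffs are at most $K^2$, so $H_J\le1+K^2t_J$. Hence $t_J\ge\exp(K^{1/\rho}/\log^CK)$ for a suitable $C$ and all large $K$. ∎
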